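# Tight Bounds for the Greedy Algorithms for Directed Steiner Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Directed Steiner tree problem, a root must be connected to $k$ terminals of a weighted digraph at least cost. Charikar, Chekuri, Cheung, Dai, Goel, Guha and Li gave a recursive greedy algorithm $A_i$ of depth $i$. They stated a ratio of $i(i-1)k^{1/i}$, which is $O(\log^2k)$ for $i=\log k$. After a lemma used in their proof was corrected, these bounds became $O(i^3k^{1/i})$ and $O(\log^3k)$. We show that no analysis can recover the loss. For every $i\ge2$, the worst-case ratio of $A_i$ is $\Theta(\ell^3k^{1/\ell})$, where $\ell=\min\{i,\lceil\log k\rceil\}$ and the constants are absolute. In particular, on one family of acyclic graphs with $O(k)$ vertices the ratio is $\Omega(\log^3k)$ at every depth. We also show that the bunch algorithm of the same paper, for the Directed Generalized Steiner network problem with $k$ pairs, has ratio $\Theta(k^{2/3})$. This removes a logarithmic factor from both the known upper bound and the known lower bound. The results concern these two algorithms and need no complexity assumption.

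## 1 Introduction

An instance of the Directed Steiner tree problem consists of a digraph with nonnegative edge costs, a root, and $k$ terminals. We seek a cheapest subgraph in which the root reaches every terminal. The standard approximation algorithm is the recursive greedy algorithm $A_i$ of Charikar et al. [1], which is related to the algorithms of Zelikovsky [11] and of Kortsarz and Peleg [10]. It repeatedly buys a tree of low cost per terminal, and it searches for that tree by running $A_{i-1}$ from every vertex.

The analysis in [1] compares $A_i$ with the best tree of height $i$, and then uses a height reduction lemma from [11]. That lemma lacked a factor of order $i$, and was corrected by Helvig, Robins and Zelikovsky [9]; see [6] for the history. The guarantee now in use is therefore $O(i^3k^{1/i})$, or $O(\log^3k)$ at logarithmic depth. It is a product of three losses, due to height reduction, recursion and repeated covering. The correction does not show that one instance can force all three. It leaves open whether the original bounds are true of the algorithm.

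Hardness results do not decide this question. Halperin and Krauthgamer [8] exclude the ratio $\log^{2-\epsilon}k$ unless NP has quasi-polynomial Las Vegas algorithms. Hajiaghayi and Yun [7] exclude polylogarithmic ratios in deterministic polynomial time unless FPT = W[1]. In quasi-polynomial time, however, the different algorithms of Grandoni, Laekhanukit and Li [6] and of Ghuge and Nagarajan [5] achieve $O(\log^2k/\log\log k)$. A larger lower bound for $A_{\log k}$ must come from the algorithm itself, and we know of no earlier one that exceeds $\log^2k$ in order.

We determine the ratio of $A_i$ up to an absolute constant at every depth. It is $\Theta(i^3k^{1/i})$ for $2\le i\le\log k$, and $\Theta(\log^3k)$ for all larger $i$. Thus the bound $O(\log^2k)$ fails however the depth is chosen, and the bound $i(i-1)k^{1/i}$ fails for every sufficiently large constant $i$. We use two families of acyclic graphs. The first has $O(k)$ vertices and defeats all depths at once. The second depends on $i$, and has $k^{O(i)}$ vertices once the order in which ties are broken is fixed.

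In the Directed Generalized Steiner network problem, $k$ ordered pairs must be connected. The algorithm of [1] repeatedly buys a structure called a bunch. Its authors proved the ratio $O(k^{2/3}\log^{1/3}k)$, reported a lower bound of $\Omega(\sqrt k)$, and asked for the gap to be closed. Chekuri, Even, Gupta and Segev [2] raised the lower bound to $\Omega(k^{2/3}/\log k)$, and obtained $O(k^{1/2+\epsilon})$ by another algorithm. We show that the ratio of the bunch algorithm lies between $\lfloor k^{1/3}\rfloor^2/3$ and $9k^{2/3}$.

Section 2 describes $A_i$ and proves two basic lemmas. Sections 3 and 4 treat the two problems, and Section 5 gives some consequences.

## 2 Preliminaries

Costs are nonnegative reals, $\log$ is binary, and $z_+=\max\{z,0\}$. As in [1], terminals have no outgoing edges and the algorithm works in the transitive closure. The edge $\langle v,w\rangle$ costs the distance $c(v,w)$, and $c(v,v)=0$. The cost of an edge set is the sum of its edge costs. Its *density* is its cost divided by its number of terminals.

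**Definition 1** *The call $A_j(\kappa,v,X)$ connects $v$ to $\kappa$ terminals of $X$. For $j=1$ it joins $v$ to the $\kappa$ nearest ones by single edges. For $j\ge2$ it repeats the following steps while $\kappa>0$.*

1. *For each $w$ reachable from $v$, including $v$ itself, and each $1\le\kappa'\le\kappa$ such that $w$ reaches at least $\kappa'$ terminals of $X$, form the* candidate via $w$, *namely $\{\langle v,w\rangle\}\cup A_{j-1}(\kappa',w,X)$.*
2. *Add a candidate of least density to the output, remove its terminals from $X$, and subtract their number from $\kappa$.*

A call at a terminal connects that terminal at no cost. In the output of $A_j(\kappa,v,X)$, each terminal is reached from $v$ by a path of at most $j$ edges. Ties are broken by a fixed scanning order, as in the pseudocode of [1], but our lower bounds on the ratio hold however they are broken.

Let $\rho_i(k)$ be the worst-case ratio of $A_i$ over instances with at most $k$ terminals. We first record the known upper bound, in a form that covers large $i$.

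**Lemma 1** *For $2\le\ell\le i$ we have $\rho_i(k)\le2\ell^3k^{1/\ell}$.*

**Proof:** Suppose that $\kappa$ terminals remain. By [1, Lemma 3], the density selected by $A_\ell$ is at most $(\ell-1)/\kappa$ times the cost of the best tree of height at most $\ell$ spanning them. By [9], that cost is at most $2\ell\kappa^{1/\ell}\,\mathrm{OPT}$.

For the same remaining terminals, the selected density does not increase with the depth. Indeed, let the first selection of $A_{j-1}(\kappa,v,X)$ have $\kappa'$ terminals. Then $A_{j-1}(\kappa',v,X)$ returns exactly that selection, so it is a candidate of $A_j$ via $v$. Hence $A_i$ pays at most
$$\sum_{\kappa=1}^k2\ell^2\kappa^{1/\ell-1}\,\mathrm{OPT}\le2\ell^3k^{1/\ell}\,\mathrm{OPT}.\qquad\blacksquare$$

Both of our tree constructions use prices proportional to $1/q$, as in the classical bad example for greedy set cover [3]. The next lemma bounds the saving obtained by lowering such prices.

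**Definition 2** *For $Q\ge1$ and $U>W\ge0$, let*
$$\Delta_Q(U,W)=\frac{(U-W)^2}{U}+\frac{U-W}{Q}.$$
*For $0\le U\le W$, let $\Delta_Q(U,W)=0$.*

This function is nondecreasing in $U$ and nonincreasing in $W$.

**Lemma 2** *For $\lambda\ge0$, with $q$ ranging over integers,*
$$\sum_{q\ge Q:\ U/q\ge\lambda}(\lambda-W/q)_+\le\Delta_Q(U,W).$$

**Proof:** Assume that some term is positive. Then $U>W$ and $0<\lambda\le U/Q$. The positive terms have $W/\lambda<q\le U/\lambda$, so there are at most $(U-W)/\lambda+1$ of them. Each is at most $\lambda(U-W)/U$. Multiply these two bounds and use $\lambda/U\le1/Q$. ■

## 3 Directed Steiner Tree

We begin with the idea behind the examples. Each contains a *spine* $0\to1\to\dots\to L$ of edges of cost 1, with root $0$. Every terminal has a *position* $p\in\{1,\dots,L\}$ and a free edge from $p$. Thus $\mathrm{OPT}\le L$. We add other ways of reaching the terminals so that no call ever moves along the spine.

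Suppose that a terminal $s$ steps ahead can be bought directly for about $D(s)/q$. If the cheapest remaining terminal costs $\lambda$, then a move along the spine can pay off only through terminals whose price drops from at least $\lambda$ to below $\lambda$. By Lemma 2, the saving is essentially quadratic in the change of $\sqrt D$. This lets $\sqrt D$ grow like $\ln s$. Two logarithms then come from $D$, and a third from summing over $q$.

**The first construction.** Let $L\ge9$ and $D(s)=\ln^2(1+s)$. There is a terminal $t=(p,q)$ at position $p$ for each $1\le p\le L$ and $L\le q<L^2$. Each spine vertex $v\le p$ has an edge to $t$ of cost
$$g(v,t)=\frac{D(p-v)}{15q}.$$

**Lemma 3** *Let $v<w$ be spine vertices and $\lambda\ge0$. If $Y$ is a set of terminals reachable from $w$, each with $g(v,t)\ge\lambda$, then*
$$\sum_{t\in Y}(\lambda-g(w,t))<w-v.$$

**Proof:** Put $x=w-v$. Applying Lemma 2 at each position $w+s$ bounds the sum by
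$$\frac1{15}\sum_{s=0}^L\Delta_L\bigl(D(s+x),D(s)\bigr).$$
Since $(U-W)^2/U\le4(\sqrt U-\sqrt W)^2$, the quadratic terms of $\Delta_L$ add up to at most
$$4\sum_{s\ge0}\ln^2\Bigl(1+\frac x{s+1}\Bigr)\le4x\int_0^\infty\ln^2(1+1/u)\,du=\frac{4\pi^2}3x.$$
The linear terms telescope to at most $xD(2L)/L$, which is at most $x$ for $L\ge9$. Finally, $4\pi^2/3+1<15$. ■

**Theorem 1** *On the first construction, which has $k=L^2(L-1)$ terminals and $k+L+1$ vertices, $A_i$ returns the star of direct edges from the root for every $i\ge1$. Its cost is $\Omega(\log^3k)\cdot\mathrm{OPT}$.*

**Proof:** Lemma 3, with $Y=\{t\}$ and $\lambda=g(v,t)$, shows that direct edges are shortest paths. So $c(v,t)=g(v,t)$.

We show by induction on $j$ that every call of depth $j$ at a spine vertex $v$ returns a star of direct edges from $v$. This is clear for $j=1$. For $j\ge2$, consider any iteration, and let $\lambda$ be the least cost of an edge from $v$ to a remaining terminal. That edge is a candidate of density $\lambda$. A candidate via a spine vertex $w>v$, with terminal set $Y$, has by induction and Lemma 3 the cost
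$$w-v+\sum_{t\in Y}g(w,t)>\lambda|Y|.$$
It is therefore not selected. All other candidates are stars at $v$.

The call at the root thus pays
$$\frac1{15}\sum_{p=1}^L\ln^2(1+p)\sum_{q=L}^{L^2-1}\frac1q=\Omega(L\log^3L),$$
while $\mathrm{OPT}\le L$. ■

**The second construction.** A shallow call can use a direct edge as easily as a deep call can. To obtain the factor $k^{1/i}$, we add trees that are cheap only for calls of sufficient depth.

Fix $i\ge2$, and put $Q=32^i$ and $N=8^i$. The terminals are divided into *classes* $q=Q,\dots,2^iQ-1$. Each class has $N$ terminals at each position, and has the weight
$$\omega_q=\frac1{1000Nq}.$$
Summing over the classes gives $i/2\le\sum_q1/q\le i$. Call a nonempty set of terminals *pure* if it lies in one class. If a spine vertex $v$ is at or before every position of a pure set $S$, let $s_v(S)$ be the largest position in $S$ minus $v$.

**Definition 3** *Let $S$ be pure of class $q$, let $1\le d<i$, and put $b=|S|^{1/d}$ and $\theta=\omega_qdb$. The* gadget *$\Gamma(S,d)$ is an out-tree with new inner vertices and leaf set $S$, all leaves being at depth $d$. The set $S_y$ of leaves below a vertex $y$ of height $h$ satisfies*
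$$\lfloor b^h\rfloor/2\le|S_y|\le b^h.\tag{1}$$
*The tree edge entering $y$ costs $\theta|S_y|$. For a single terminal $t$, the gadget $\Gamma(\{t\},0)$ is $t$ itself.*

Such a tree can be built from the top. At height $h$, put $u=\lfloor b^{h-1}\rfloor$ and split $S_y$ as evenly as possible into the fewest parts of size at most $u$. Since $|S_y|\ge u/2$, every part has size at least $u/2$.

The graph consists of the spine and all the gadgets. Each spine vertex $v$ at or before every position of $S$ has an *entry edge* to the root of $\Gamma(S,d)$, of cost $\omega_qs_v(S)$. The case $d=0$ supplies the free edges, so $\mathrm{OPT}\le L$.

**Definition 4** *Let $\Psi_j(1)=0$. For $m\ge2$ let $\Psi_j(m)=\min_{1\le d<j}d^2m^{1/d}$, which is $\infty$ if $j=1$. The* price *of a pure set $S$ of class $q$, at $v$ and depth $j$, is*
$$P_j(v,S)=\omega_q\bigl(s_v(S)+|S|\,\Psi_j(|S|)\bigr).$$

Note that $\Psi_j(m)$ is nondecreasing in $m$ and nonincreasing in $j$. The next two lemmas show that the algorithm can obtain these prices, and cannot beat them without moving along the spine.

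**Lemma 4** *Consider an iteration of a call of depth $j$ at a spine vertex $v$, where $2\le j\le i$. Let $S$ be a pure set of at most $\kappa$ remaining terminals reachable from $v$. Some candidate has terminal set $S$ and cost at most $P_j(v,S)$.*

**Proof:** Let $y$ be a gadget vertex of height $h$, with $S_y\subseteq X$, and let $j'\ge\max\{h,1\}$. We claim that $A_{j'}(|S_y|,y,X)$ costs at most $h\theta|S_y|$. This is immediate if $h=0$ or $j'=1$. Otherwise we use induction on $h$.

An edge set connecting $y$ to $S'\subseteq S_y$ pays at least once for every tree edge between $y$ and $S'$. These edges cost at least $\theta|S'|$ on each of the $h$ levels. So every candidate has density at least $h\theta$. Equality requires $S'$ to be a union of sets $S_{y'}$ for children $y'$ of $y$.

As long as the remaining terminals of $S_y$ form such a union, each remaining child gives, by induction, a candidate of density $h\theta$. The selected candidate therefore has density $h\theta$ and again leaves such a union. This proves the claim.

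Apply the claim with $j'=j-1$ to the root of $\Gamma(S,d)$, where $d$ attains $\Psi_j(|S|)$, taking $d=0$ if $|S|=1$. Then add the entry edge. ■

**Lemma 5** *Let $T$ be an edge set of the closure with no edge between distinct spine vertices. Suppose that a spine vertex $v$ reaches each terminal of $Y$ by a path in $T$ of at most $j$ edges. Then $Y$ has a partition into pure sets $S_1,S_2,\dots$ with $c(T)\ge\sum_aP_j(v,S_a)$.*

**Proof:** Fix such a path, without loops, for each terminal. Group the terminals by the first edge of their paths. The group $S_a$ with first edge $\langle v,y\rangle$ lies in $S_y$, so it is pure, say of class $q$. Any route from $v$ to $y$ follows the spine and then takes an entry edge for a superset of $S_a$. Since $\omega_q\le1$, we get $c(v,y)\ge\omega_qs_v(S_a)$. If $y$ is a terminal, this is the whole price of the group.

For every later edge $\langle y',y''\rangle$, give each terminal whose path uses it the *share* $c(y',y'')/|S_{y''}|$. The shares of an edge total at most its cost. Suppose that the edge descends $f$ levels, to height $h'$. If $f=1$, the share is $\theta$. If $f\ge2$, we count only the first and last tree edges that it traverses. By (1), the share is then at least
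$$\theta\Bigl(1+\frac{b^{h'+f-1}-1}{2b^{h'}}\Bigr)>\frac{\theta b^{f-1}}2.$$
In both cases it is at least $\theta b^{f-1}/f$, which is a convex function of $f$.

Let $y$ have height $h\ge1$ in a gadget of height $d$. A terminal of $S_a$ is reached from $y$ by $\nu\le j-1$ edges, which descend $h$ levels in all. By convexity and (1), its shares total at least
$$\theta\,\frac{\nu^2}{h}\,b^{h/\nu-1}=\omega_q\,\frac dh\,\nu^2b^{h/\nu}\ge\omega_q\nu^2|S_y|^{1/\nu}\ge\omega_q\Psi_j(|S_a|).\tag{2}$$
Adding the first edges and all the shares proves the lemma. ■

We next introduce the functions that take the place of $D$. For $h\ge1$, with $0^0=1$, put
$$\alpha_h=h(h-1)^{(h-1)/h},\qquad r_h(z)=(z/\alpha_h)^h,$$
$$\phi_j(s)=\min_{1\le h\le j}\alpha_hs^{1/h},\qquad R_j(z)=\max_{1\le h\le j}r_h(z).$$
The function $\phi_j$ is increasing and concave, its inverse is $R_j$, and $\phi_j(s)\le s$. Convexity of $u\ln u$, at the points $h-1$ and $1$, gives $\alpha_h\ge h^2/2$.

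For every integer $m\ge1$,
$$s/m+\Psi_j(m)\ge\phi_j(s).\tag{3}$$
This is clear for $m=1$. For $m\ge2$, apply the arithmetic-geometric mean inequality to $s/m$ and $d$ copies of $dm^{1/d}$.

We also have
$$r_{h+1}(z)=\frac z{\tau_h}\,r_h(z),\qquad\text{where }\ \tau_h=\frac{(h+1)^{h+1}}{(h-1)^{h-1}}\ \text{ and }\ 2h(h+1)\le\tau_h\le8h^2.\tag{4}$$
For the lower bound, $\tau_1=4$, and Bernoulli's inequality gives $\tau_h\ge3(h+1)^2$ when $h\ge2$. For the upper bound, $\ln\tau_h=\int_{h-1}^{h+1}(1+\ln u)\,du\le2+2\ln h$.

The following lemma corresponds to the calculation in Lemma 3. It accounts for the level of recursion that a move uses up.

**Lemma 6** *For $2\le j\le i$ and $x\ge1$,*
$$\sum_{s=0}^\infty\Delta_Q\bigl(\phi_j(s+x),\phi_{j-1}(s)\bigr)\le400x.$$

**Proof:** The term $s=0$ is at most $2\phi_j(x)\le2x$. For $s\ge1$, write $U=\phi_j(s+x)$ and $W=\phi_{j-1}(s)$. Choose $h\le j-1$ attaining the minimum that defines $W$, so that $s=r_h(W)$. Only terms with $U>W$ matter.

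*Terms with $h=j-1$ and $s\le x$.* Put $Z=\alpha_j(2x)^{1/j}$ and $R=r_{j-1}(Z)$. Then $U\le Z$ and $W=Z(s/R)^{1/(j-1)}$. By monotonicity these terms total at most
$$\int_0^R\Delta_Q\bigl(Z,Z(s/R)^{1/(j-1)}\bigr)\,ds=ZR\Bigl(\frac2{j(j+1)}+\frac1{jQ}\Bigr).$$
By (4), $ZR=2x\tau_{j-1}\le16j^2x$. Since $Q\ge j$, the total is at most $48x$.

*All other terms.* If $h<j-1$, then $r_{h+1}(W)\le R_{j-1}(W)=s$. If $h=j-1$ and $s>x$, then $r_{h+1}(W)\le R_j(U)=s+x<2s$. In either case (4) gives $W\le16h^2$, and hence $s=(W/\alpha_h)^h\le32^h\le Q$.

Put $\eta=1+x/s$. We have $U\le W\eta^{1/h}$, so $U-W\le Wx/s\le x$. The linear terms therefore total at most $x$. If $h=1$, then $s=W\le16$, so these quadratic terms total at most $16x$. If $h\ge2$, then
$$\frac{(U-W)^2}U\le U\ln^2\frac UW\le16\sqrt\eta\,\ln^2\eta.$$
The sum of these bounds over $s\ge1$ is at most
$$16x\int_1^\infty\frac{\sqrt\eta\,\ln^2\eta}{(\eta-1)^2}\,d\eta=16x\sum_{m\ge1}\frac{2m}{(m-1/2)^3}=16\bigl(\pi^2+7\zeta(3)\bigr)x<304x.$$
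Altogether we have less than $(2+48+1+16+304)x<400x$. ■

One difficulty is new. A terminal can remain although $\phi_j$ rates it as cheap, because too few others remain to fill a gadget. We show that the saving from such terminals is proportional to the length of the move.

**Lemma 7** *Let $2\le j\le i$, $x\ge1$ and $z>0$. Let $Y$ be a finite set with numbers $s_t\ge0$ for $t\in Y$, and write $s(S)=\max_{t\in S}s_t$. Suppose that every nonempty $S\subseteq Y$ satisfies*
$$|S|\bigl(z-\Psi_j(|S|)\bigr)\le x+s(S).\tag{5}$$
*For a partition $S_1,S_2,\dots$ of $Y$, define the gains $\gamma_a=|S_a|\bigl(z-\Psi_{j-1}(|S_a|)\bigr)-s(S_a)$. Then*
$$\sum_a\gamma_a\le5\cdot4^ix+\sum_{t\in Y:\ \phi_j(s_t+2x)\ge z}\bigl(z-\phi_{j-1}(s_t)\bigr)_+.\tag{6}$$

**Proof:** Discard the parts with $\gamma_a\le0$, together with their elements. Order the rest by increasing $s(S_a)$. Put $m_a=|S_a|$ and $n_a=m_1+\dots+m_a$, with $n_0=0$. Let $s_{(1)}\le s_{(2)}\le\cdots$ be the numbers $s_t$ in sorted order, and let $H(m)=m(z-\Psi_j(m))$.

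The ordering of the parts, and (5) applied to the $m$ smallest elements, give
$$s(S_a)\ge s_{(n_a)},\qquad s_{(l)}\ge H(m)-x\quad(1\le m\le l).\tag{7}$$
Since $\Psi_{j-1}\ge\Psi_j$, it follows that
$$\gamma_a\le x+H(m_a)-H(m)\quad(1\le m\le n_a).\tag{8}$$
In particular $\gamma_a\le x$. Also $\gamma_a\le m_az$. Using the first bound for the last part and the second for the others, we get, for every $\mu>0$,
$$\sum_{a:\ n_{a-1}<\mu}\gamma_a\le\mu z+x.\tag{9}$$

We now find positive integers $M$ and $M_0$ with
$$H(M)\ge R_j(z)-1,\qquad\Psi_j(M_0)\le z/4,\qquad M\le4^iM_0.\tag{10}$$
Choose $0\le d<j$ with $R_j(z)=r_{d+1}(z)$. If $d=0$, take $M=M_0=1$. Otherwise $r_{d+1}(z)\ge r_d(z)$, so (4) shows that $\beta=z/(d(d+1))$ is at least 2. Take
$$M=\lceil\beta^d\rceil,\qquad M_0=\max\{1,\lfloor(\beta/4)^d\rfloor\}.$$
The function $F(m)=mz-d^2m^{1+1/d}$ attains its maximum $r_{d+1}(z)$ at $m=\beta^d$. Beyond that point $|F''|\le(d+1)2^{1-d}\le2$. Hence $H(M)\ge F(M)\ge R_j(z)-1$. Moreover $\Psi_j(M_0)\le d^2\beta/4\le z/4$ and $M\le2\beta^d\le4^{d+1}M_0$. This proves (10).

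*Parts with $n_{a-1}\ge M$.* Let $n_{a-1}<l\le n_a$. By (7) and (10), $s_{(l)}+2x\ge R_j(z)$, that is, $\phi_j(s_{(l)}+2x)\ge z$. By (3) and (7),
$$\gamma_a/m_a\le z-\phi_{j-1}(s(S_a))\le z-\phi_{j-1}(s_{(l)}).$$
Summing over $l$ and $a$ bounds the gain of these parts by the last sum in (6).

*Parts with $n_{a-1}<M$.* If $M_0z\le4x$, then (9) bounds their gain by $(4^{i+1}+1)x$, and we are done. Assume that $M_0z>4x$.

A part with $n_a\ge M_0$ has positive gain, so
$$m_az>s(S_a)\ge H(M_0)-x>M_0z/2.$$
Thus at most $2M/M_0+1\le2\cdot4^i+1$ such parts have $n_{a-1}<M$. Each gains at most $x$.

For the parts with $n_a<M_0$ we use the inequality
$$m'\Psi_j(m')-m\Psi_j(m)\le2(m'-m)\Psi_j(m')\qquad(1\le m\le m').$$
It is immediate for $m=1$. For $m\ge2$ it follows from $\Psi_j(m)\ge(m/m')\Psi_j(m')$. As $\Psi_j(n_a)\le z/4$, it gives $H(n_a)-H(m_a)\ge n_{a-1}z/2$. By (8), positive gain then forces $n_{a-1}<2x/z$. By (9), these parts gain at most $3x$ in all.

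The total is at most $(2\cdot4^i+4)x\le5\cdot4^ix$. ■

**Lemma 8** *For $j\le i$, no call of depth $j$ at a spine vertex returns an edge between distinct spine vertices.*

**Proof:** We use induction on $j$, the case $j=1$ being clear. Consider a call at $v$. Candidates via gadget vertices contain no such edge. By induction, neither do candidates via $v$.

Suppose that a candidate via $w=v+x$ is selected, where $x\ge1$. Let $Y$ be its terminal set and $\lambda>0$ its density. By induction, Lemma 5 applies to the output of the call at $w$. So $Y$ has a partition into pure sets with
$$x\le\sum_a\bigl(\lambda|S_a|-P_{j-1}(w,S_a)\bigr).$$

The selected candidate has least density, so Lemma 4 gives $\lambda|S|\le P_j(v,S)$ for every pure $S\subseteq Y$. For class $q$, this is condition (5) with $z=\lambda/\omega_q$ and with $s_t$ equal to the position of $t$ minus $w$. Apply Lemma 7 to each class, multiply by $\omega_q$, and add. Since each class has $N$ terminals at each position,
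$$x\le5\cdot4^ix\sum_q\omega_q+\sum_{s\ge0}\ \sum_{q:\ \omega_q\phi_j(s+2x)\ge\lambda}N\bigl(\lambda-\omega_q\phi_{j-1}(s)\bigr)_+.$$

The first term is at most $5\cdot4^i\,i\,x/(1000\cdot8^i)\le5x/1000$. By Lemma 2, with threshold $1000N\lambda$, each inner sum is at most
$$\tfrac1{1000}\,\Delta_Q\bigl(\phi_j(s+2x),\phi_{j-1}(s)\bigr).$$
By Lemma 6, the double sum is then at most $800x/1000$. This gives $x\le0.805x$, a contradiction. ■

**Theorem 2** *For $i\ge2$ and $k\ge2^{12i}$ we have $\rho_i(k)\ge2^{-23}\,i^3k^{1/i}$, even on acyclic graphs.*

**Proof:** Use the second construction with $L=\lfloor k/2^{9i}\rfloor\ge8^i$. It has fewer than $2^iQNL\le k$ terminals. By Lemmas 8 and 5 and inequality (3), the output of $A_i$ costs at least
$$\sum_qN\omega_q\sum_{p=1}^L\phi_i(p)\ge\frac i{2000}\cdot\frac L2\,\phi_i(L),$$
where we used the concavity of $\phi_i$.

Since $\ln L\ge2i$, the function $h^2L^{1/h}$ decreases on $1\le h\le i$. Hence
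$$\phi_i(L)\ge\tfrac12i^2L^{1/i}\ge2^{-11}i^2k^{1/i}.$$
Dividing the cost by $\mathrm{OPT}\le L$ completes the proof. ■

**Theorem 3** *For all $i\ge2$ and $k\ge4$, we have $\rho_i(k)=\Theta(\ell^3k^{1/\ell})$, where $\ell=\min\{i,\lceil\log k\rceil\}$. The constants do not depend on $i$ or $k$.*

**Proof:** The upper bound is Lemma 1. If $k\ge2^{12i}$, then $\ell=i$ and Theorem 2 applies. Otherwise $\ell\ge(\log k)/12$, so $\ell^3k^{1/\ell}=O(\log^3k)$. Theorem 1, with $L=\lfloor k^{1/3}\rfloor$, then gives the lower bound for $k\ge9^3$. For smaller $k$ it is trivial. ■

**Remark 1** The second construction has exponentially many gadgets, but a fixed scanning order needs only $k^{O(i)}$ of them. The calls at spine vertices perform $k^{O(i)}$ iterations in total. Delete every gadget with $d\ge1$ that is used by none of their selections. Distances between the remaining vertices do not change, and by induction on the depth neither do these selections. For each fixed $i$, Theorem 2 therefore holds on graphs with polynomially many vertices.

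## 4 Directed Generalized Steiner Network Problem

Here the input is a set of $k$ pairs $(u,v)$, and a solution must contain a path from $u$ to $v$ for each pair.

**Definition 5 ([1])** *A* bunch *consists of two vertices $a,b$ and a nonempty set $Y$ of pairs. Its cost is*
$$c(a,b)+\sum_{(u,v)\in Y}\bigl(c(u,a)+c(b,v)\bigr),$$
*and its density is its cost divided by $|Y|$.*

The bunch algorithm repeatedly buys a bunch of least density among the remaining pairs. Our upper bound follows the plan of [1], which finds a heavily used point and divides the trees entering and leaving it. The logarithm in [1] comes from grouping paths by length. We avoid it by weighting each path by the reciprocal of its length.

**Lemma 9** *If a subgraph $H$ of cost $C$ connects $k$ pairs, then some bunch on these pairs has density at most $6C/k^{1/3}$.*

**Proof:** Put $\delta=C/k^{1/3}$. Fix a shortest path in $H$ for each pair $\pi$, and let $L_\pi$ be its length. We may assume that every $L_\pi$ is positive, since otherwise there is a bunch of density 0. Give $\pi$ the weight $1/L_\pi$. Then
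$$\sum_{e\in H}c(e)\sum_{\pi\text{ using }e}\frac1{L_\pi}=k.$$
So some vertex $o$ lies on the paths of a set of pairs of total weight at least $k/C$. We keep only these pairs.

Take a shortest-path in-tree in $H$ from their sources to $o$, and assign the sources to *centers* as follows. Let $u$ be an unassigned source farthest from $o$. Let $a$ be the last vertex on its tree path that is within distance $\delta$ of $u$. Assign to $a$ all unassigned sources whose tree paths pass through $a$, and repeat. By the choice of $u$, every source is within distance $\delta$ of its center.

If $a=o$, the process ends. Otherwise the tree path from $u$ to the successor of $a$ has length greater than $\delta$, and no source chosen later uses any of its edges. Hence there are at most $C/\delta+1\le2k^{1/3}$ centers. Assign the sinks to centers in the same way, using an out-tree from $o$.

For some two centers $a$ and $b$, the set $Y$ of pairs assigned to both has weight at least $(k/C)/(4k^{2/3})=1/(4\delta)$. Every $\pi\in Y$ has $c(a,b)\le L_\pi$, because $a$ and $b$ lie in this order on a shortest route for $\pi$ through $o$. Thus
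$$|Y|\ge c(a,b)\sum_{\pi\in Y}\frac1{L_\pi}\ge\frac{c(a,b)}{4\delta}.$$
The bunch $(a,b,Y)$ has density at most $4\delta+2\delta$. ■

The matching example is an in-tree joined to an out-tree, the shape called a junction tree in [2]. Here both trees are stars.

**Theorem 4** *On instances with at most $k$ pairs, the worst-case ratio of the bunch algorithm is at least $\lfloor k^{1/3}\rfloor^2/3$ and at most $9k^{2/3}$.*

**Proof:** Applying Lemma 9 to the remaining pairs in each iteration bounds the total cost by
$$\sum_{\kappa=1}^k6\kappa^{-1/3}\,\mathrm{OPT}\le9k^{2/3}\,\mathrm{OPT}.$$

For the lower bound, put $m=\lfloor k^{1/3}\rfloor$. The *core* has an edge $o\to o'$ of cost $m$, and edges $a_p\to o$ and $o'\to b_q$ of cost 1 for $1\le p,q\le m$. For each $(p,q)$, create $m$ pairs $(u,v)$ on new vertices. Each has free edges $u\to a_p$ and $b_q\to v$, and a direct edge $u\to v$ of cost 1. The core and the free edges connect all $m^3$ pairs at cost $3m$.

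A bunch with one pair costs 1 if it uses the direct edge, and $m+2$ otherwise. In a bunch $(a,b,Y)$ of finite cost with $|Y|\ge2$, both $a$ and $b$ lie in the core. If $a=a_p$ and $b=b_q$, then $|Y|\le m$ and the cost is $m+2$. In every other case each pair has $c(u,a)+c(b,v)\ge1$, so the cost is at least $(m+2)+(|Y|-1)$.

Thus every bunch other than a single direct edge has density greater than 1. The algorithm buys all $m^3$ direct edges, and its ratio is at least $m^2/3$. ■

## 5 Related Problems

**The Group Steiner Tree Problem.** In the first construction, replace each direct edge from $v$ to $t$ by a pendant edge at $v$ of the same cost. Let the new leaves belonging to $t$ form a group. This is a group Steiner instance on a caterpillar. Orient it away from the root and add a dummy terminal for each group, as in [1]. The only new candidates are those via leaves, and each connects one terminal at no less than its direct price. The proof of Theorem 1 still applies. So $A_i$, used in this way, has ratio $\Omega(\log^3k)$ at every depth even on caterpillars.

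**Reusing and Pruning Edges.** One may try to improve $A_i$ by making purchased edges free, or by expanding closure edges into paths and removing duplicates. Neither change affects Theorem 1, where every purchased edge is an original edge that ends at a terminal.

Expanding and pruning the final output does not affect Theorem 2 either. By Lemma 4, a selected candidate via an inner gadget vertex must attain equality in Lemma 5. In (2) and the estimate before it, this forces $h=d$, $S_a=S_y$, and every edge to descend one level. The output is therefore an arborescence of original edges, made of complete gadgets and their entry edges.

## 6 Conclusions

The ratios of both greedy algorithms of [1] are now known up to constant factors. For the recursive greedy algorithm, the three losses in the corrected analysis do occur together, so the change of algorithm in [5, 6] was necessary to get below $\log^3k$.

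We have not optimized constants. In particular, Theorem 2 refutes the bound $i(i-1)k^{1/i}$ only for large $i$, and we do not know the least $i$ for which it fails. We also do not know whether Theorem 2 holds on graphs with $k^{O(1)}$ vertices, with an exponent independent of $i$.
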